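# Uncoupled Multi-Agent Control with Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of agents that controls one linear system under adversarial disturbances, adversarial convex state costs and private quadratic control costs. Each agent observes the state and knows the state matrix and its own actuator. It does not know how many other agents there are, how they act on the system, what they play, or which of them have failed. There is no communication, and no stabilizing controller is given. We give a deterministic algorithm that competes with the best centralized linear policy on every time interval in which the working agents are fixed and can jointly stabilize the system. Apart from a transient cost, the regret is $O(\log^3 T)$ under a curvature condition that covers LQR and every stable system. In general it is $\tilde O(\sqrt T)$, which is optimal up to logarithms even for a centralized controller. The agents best respond to a common forecast of the costate, and never recover the disturbances or each other's controls.

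## 1 Introduction

Multi-agent control is most attractive when actuators come and go. Ideally, each actuator is programmed with only its own hardware in mind, joins or leaves without notice, and the team still performs as if a central designer had known everything.

Ghai et al. (2022) made the last requirement precise through **multi-agent regret**, the excess cost of the team over the best joint policy in hindsight. For linear systems, their reduction gives regret of order $\sqrt T$. It requires every agent to see all controls, know the whole model, and share a stabilizing baseline. They asked whether this information model can be relaxed, and how much robustness regret minimization can provide.

The first two requirements have a common cause. Nonstochastic control uses policies that are functions of past disturbances, and recovering a disturbance means subtracting everybody's input from the state. We show that this step can be avoided. When agents observe the state and pay quadratic control costs, all three requirements can be dropped, and the regret can be made polylogarithmic.

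### 1.1 Results and techniques

The system is $x_{t+1}=Ax_t+\sum_i B_iu^i_t+w_t$ in $\mathbb R^d$. Borrowing a term from Hart & Mas-Colell (2003), we call the agents *uncoupled*:

1. Agent $i$ knows $A$, its own $B_i$, the horizon, and one number $\kappa$ bounding the size and conditioning of the problem.
2. It observes the state and a subgradient of the state cost.
3. It is not told the number, actuators, controls or failures of the others. It has no label and sends no messages.
4. It is not given a stabilizing controller.

Our main result, Theorem 4.2, applies simultaneously to all intervals $[t_0,t_1]$ on which the working agents are fixed and can jointly stabilize the system. On each of them, the regret against the best centralized linear policy for those agents is at most
$$\operatorname{poly}(\kappa)\log^3T+\Gamma\,(1+\|x_{t_0}\|^2).$$
Here $\Gamma=\kappa^{O(d\log\kappa)}$ in general, and $\Gamma=\operatorname{poly}(\kappa)$ for stable $A$. The number of agents enters only through $\|\sum_iB_iB_i^\top\|$. The bound requires the cost to have curvature along the modes of $A$ on the unit circle, if there are any. Without this condition the same algorithm has regret $\tilde O(\sqrt T)$, and $\sqrt T$ is unavoidable.

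| | Sees others' controls | Knows others' actuators | Benchmark | Regret |
|---|---|---|---|---|
| Ghai et al. (2022) | yes | yes | best joint policy | $\tilde O(\sqrt T)$ |
| Barakat et al. (2026), state feedback only | no | no | unilateral deviations | $\tilde O(\sqrt T)$ |
| Foster & Simchowitz (2020), centralized LQR | yes | yes | best joint policy | $O(\log^3T)$ |
| Theorem 4.2 | no | no | best joint policy | $O(\log^3T)$ |

All agents compute the same *price* $\lambda_t\in\mathbb R^d$, and agent $i$ plays its best response $u_t^i=-B_i^\top\lambda_t$. The team then acts through the unknown matrix $W=\sum_iB_iB_i^\top$. The analysis has three steps.

First, regret is bounded by the correlation of two signals. One is the error of $\lambda_t$ as a forecast of the realized costate, which every agent can compute. The other involves $W$ and the unseen disturbances, but it is a fixed linear function of recent states and prices.

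Second, a forecaster can make its errors nearly uncorrelated with all such linear functions at once. It therefore never needs to know which one matters.

Third, for unstable systems we clip the forecast using a coarse model of $W$. The clipping is designed so that its contribution to the regret bound is nonpositive. Thus a small constant error in the model can persist forever without producing linear regret.

For stable systems we also treat a shared partial observation, and saturating scalar actuators with arbitrary private convex costs. With private observations, we show that linear regret can be unavoidable when controls are not shared.

### 1.2 Paper structure

Section 2 defines the problem. Section 3 develops the forecasting tool. Section 4 gives the control algorithm and the main theorem, and Section 5 applies it to failures. The appendices contain supporting lemmas, extensions and lower bounds.

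### 1.3 Related work

**Multi-agent online control.** The reduction of Ghai et al. (2022) allows costs that couple the controls, and lets agents use different learners. We need separable control costs and a common algorithm. Barakat et al. (2026) study agents that know only $(A,B_i)$ and see only the state. Given a stabilizing controller for each agent, they bound individual regret by $\tilde O(k^2\sqrt T)$ for $k$ agents. They also prove equilibrium tracking for common costs. Neither guarantee compares the team with the best joint policy.

**Decentralized design.** Kim et al. (2020) stabilize a system with plug-and-play agents that know only $A$ and their own channels. Their agents have private outputs and run consensus over a communication network. Their feedback, like ours, is $-B_i^\top$ times a common vector. Coordination by prices is classical in dual decomposition (Rantzer, 2009). Farokhi et al. (2013) study static design with limited model information.

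**Online and nonstochastic control.** For known systems, regret is $\tilde O(\sqrt T)$ for convex costs (Agarwal et al., 2019) and polylogarithmic for quadratic or strongly convex costs (Foster & Simchowitz, 2020; Simchowitz, 2020). Foster and Simchowitz already reduce control to delayed prediction, using the full model and the true disturbances. For unknown systems, Hazan et al. (2020) obtain $\tilde O(T^{2/3})$ for convex costs, and Simchowitz (2020) obtains $\tilde O(\sqrt T)$ for strongly convex costs. An unknown input matrix alone forces $\Omega(\sqrt T)$ regret in stochastic LQR (Cassel et al., 2020). Exponential start-up costs also arise in black-box control (Chen & Hazan, 2021). Our coarse model is maintained by consistency with the data, as in Ho et al. (2021). We count its updates with the determinant argument of Awerbuch & Kleinberg (2004).

**Forecasting.** Choosing a forecast by a fixed point that defeats a test is the method of defensive forecasting and forecast hedging (Vovk et al., 2005; Foster & Hart, 2021). Garg et al. (2024) obtain calibration from online regression, and Foster & Vohra (1997) study best responses to calibrated forecasts. Section 3 adapts these ideas. Our correction at the boundary resembles the constraint reduction of Cutkosky (2020). The idea that orthogonal residuals can give optimal control despite a wrong model goes back to Åström & Wittenmark (1973).

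## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Superscripts index agents. The horizon is $T\ge3$. All bounds use one known parameter $\kappa\ge5d$, and we set
$$\rho=1-\frac1\kappa,\qquad \bar\rho=1-\frac1{2\kappa},\qquad h=\lceil2\kappa\ln T\rceil .$$
Thus $\rho^{h/2}\le1/T$. The notation $O(\cdot)$ hides only absolute constants in formal statements.

### 2.2 Uncoupled Nonstochastic Control Problem

In round $t$, a hidden set $S_t\subseteq\{1,\dots,k\}$ of agents is working. The dynamics and the team's cost are
$$x_{t+1}=Ax_t+\sum_{i\in S_t}B_iu_t^i+w_t,\qquad c_t(x_t,u_t)=q_t(x_t)+\frac12\sum_{i\in S_t}\|u^i_t\|^2 .$$
A private positive definite control cost reduces to this form by a local change of coordinates.

Every agent observes $x_t$ and chooses its control. It then observes a subgradient $\gamma_t\in\partial q_t(x_t)$, the same for all agents. Idle agents keep observing, or read the record of states and subgradients when they join. The sequences $w_t,q_t,S_t$ may be chosen adaptively, since our bounds hold for every realization.

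For a set $S$, let $B_S=[B_i]_{i\in S}$ and $W_S=B_SB_S^\top$.

### 2.3 Assumptions

**Assumption 2.1 (Boundedness).** We have $\|A\|\le\kappa$ and $\|w_t\|\le1$. Each $q_t$ is convex, and $\|\gamma_t\|\le\kappa(1+\|x_t\|)$.

We express stabilizability by a linear matrix inequality.

**Definition 2.2.** A pair $(W,X)$ of symmetric matrices is *certified* if
$$0\preceq W\preceq\kappa I,\qquad \kappa^{-1}I\preceq X\preceq\kappa I,\qquad AXA^\top\preceq\rho^2(X+W).$$
A set $S$ is *capable* if $(W_S,X)$ is certified for some $X$. The system is *stable* if $(0,X_0)$ is certified for some $X_0$.

If $(A,B_S)$ is stabilizable, then $S$ is capable once $\kappa$ exceeds a polynomial in the usual stability parameters (Lemma A.1). No individual agent needs to be capable.

The next assumption is used only for the polylogarithmic rate. The algorithm does not need to know whether it holds.

**Assumption 2.3 (Curvature).** There is $Q\succeq0$ such that every $q_t(x)-\frac12x^\top Qx$ is convex, and
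$$(zI-A)^*(zI-A)+Q\succeq\kappa^{-4}I\qquad\text{for all } z\in\mathbb C \text{ with } |z|=1 .$$

This holds for every $A$ when the costs are $\kappa^{-4}$-strongly convex. It holds for all convex costs when the system is stable, because then $\|A^j\|\le\kappa\rho^j$ and so $\|(zI-A)^{-1}\|\le\kappa^2$.

### 2.4 Policy Class

Fix an interval $\mathcal I=[t_0,t_1]$ on which $S_t=S$. A comparator controls all actuators in $S$ centrally. It starts from $x^\pi_{t_0}=0$ and faces the realized disturbances and costs.

**Definition 2.4.** The class $\Pi_S$ consists of the linear policies whose state satisfies
$$x^\pi_{t+1}=\sum_{j=0}^{t-t_0}\Phi_jw_{t-j},\qquad \Phi_0=I,\quad\|\Phi_j\|\le\kappa\rho^j .$$

For large enough $\kappa$, this class contains any given stabilizing state feedback or linear dynamic controller. This includes disturbance-action controllers built on a stabilizing gain. Note that $\|x_t^\pi\|\le\kappa^2$. The cumulative multi-agent regret on $\mathcal I$ is
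$$\mathcal R_{\mathcal I}=\sum_{t\in\mathcal I}c_t(x_t,u_t)-\inf_{\pi\in\Pi_S}\sum_{t\in\mathcal I}c_t(x^\pi_t,u^\pi_t).$$

## 3 Online Forecasting With and Without Delay

### 3.1 Challenges of uncoupled control

If all agents play $u^i_t=-B_i^\top\lambda_t$, the dynamics become
$$x_{t+1}=Ax_t-W\lambda_t+w_t.\tag{1}$$
One might try to estimate $W$ from the trajectory, recover $w_t$, and run a centralized method. The adversary can prevent this. Consider a run with $\|\lambda_t\|\le L$ and $\|w_t\|\le1/2$. Every $W'$ within distance $1/(2L)$ of $W$ produces the same observations under the legal disturbances $w_t+(W'-W)\lambda_t$. The same prices must therefore be good for all of these systems.

We can still use the fact that, by (1), the disturbance is some fixed linear function of observed quantities. This suggests making forecast errors orthogonal to every such function. The current price is itself one of these quantities, so a fixed point is needed.

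### 3.2 Forecasting against a single test

Forecasts are points $o\in\mathbb R^d$ with $\|o\|\le R$. An error vector $e$ is *admissible* for $o$ if $\|o\|<R$ or $\langle e,o\rangle\ge0$.

**Lemma 3.1.** For every continuous $m:\mathbb R^d\to\mathbb R^d$ there is a forecast $o$ such that $\langle e,m(o)\rangle\le0$ for all admissible $e$. If $m$ is affine, it can be found by linear algebra and by finding the real roots of one polynomial of degree $2d$.

*Proof.* Let $P$ be the projection onto the ball of radius $R$. By Brouwer's theorem, $o\mapsto P(o-m(o))$ has a fixed point. There $m(o)=-\nu o$ for some $\nu\ge0$, with $\nu=0$ unless $\|o\|=R$. Any point with this property proves the first claim.

Let $m(o)=m_0+Mo$. If $Mo=-m_0$ has a solution in the ball, take it. Otherwise $\nu>0$, $\|o\|=R$ and $(M+\nu I)o=-m_0$. Then
$$(M+\nu I)(M+\nu I)^\top-\frac{m_0m_0^\top}{R^2}=(M+\nu I)\Big(I-\frac{oo^\top}{R^2}\Big)(M+\nu I)^\top$$
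is singular. The determinant of the left side is a monic polynomial of degree $2d$ in $\nu$. For each positive root, test whether the affine space $\{o:(M+\nu I)o=-m_0\}$ meets the sphere of radius $R$. ∎

### 3.3 Reduction from delayed forecasting to regression

In round $t$ the forecaster receives an affine feature map $\psi_t(\cdot):\mathbb R^d\to\mathbb R^n$ and chooses $o_t$. We abbreviate $\psi_t=\psi_t(o_t)$. At the end of round $t+h$, it receives an error $e_t$ that is admissible for $o_t$. Given a bound $\Lambda$, round $t$ is *tame* if $\|\psi_t\|\le\Lambda$ and $\|e_t\|\le\Lambda$.

We use the following published result. It is obtained by running Follow-the-Leading-History (Hazan & Seshadhri, 2009) over Online Newton Step (Hazan et al., 2007).

**Fact 3.2.** For $\frac18$-exp-concave, $4$-Lipschitz losses on the unit ball of $\mathbb R^p$, there is a deterministic polynomial-time online algorithm whose regret on every subinterval of $[1,T]$ is $O(p\log T)$.

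> **Algorithm 1: Delayed forecasting**
>
> Keep $h+1$ copies of the algorithm of Fact 3.2 on $\{\Theta\in\mathbb R^{d\times n}:\|\Theta\|_F\le1\}$. In round $t$:
>
> 1. Obtain $\Theta_t$ from copy $t\bmod(h+1)$.
> 2. Output the forecast $o_t$ of Lemma 3.1 for $m(o)=\Theta_t\psi_t(o)$.
> 3. When $e_t$ arrives, give that copy the loss $\ell_t(\Theta)=\|\Theta\psi_t-e_t\|^2/\Lambda^2$ if round $t$ is tame, and the zero loss otherwise.

**Theorem 3.3.** For every interval $J\subseteq[1,T-h]$ of tame rounds and every $\Theta$ with $\|\Theta\|_F\le1$,
$$\sum_{t\in J}\big(2\langle e_t,\Theta\psi_t\rangle-\|\Theta\psi_t\|^2\big)\le\mathcal E,\qquad\text{where }\mathcal E=O(\Lambda^2hdn\log T).$$

*Proof.* The losses satisfy the conditions of Fact 3.2, and each copy receives its loss before it is used again. Lemma 3.1 gives $\langle e_t,\Theta_t\psi_t\rangle\le0$, so $\Lambda^2\ell_t(\Theta_t)\ge\|e_t\|^2$ on tame rounds. Hence the $t$-th summand is at most $\Lambda^2(\ell_t(\Theta_t)-\ell_t(\Theta))$. The rounds of $J$ form an interval for each copy. Add the $h+1$ regret bounds. ∎

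## 4 The Control Algorithm and its Analysis

### 4.1 Models and parameters

A *model* is a certified pair $(\hat W,X)$. Its gain and closed-loop matrix are
$$K=(X+\hat W)^{-1}A,\qquad F=A-\hat WK .$$
If the system is stable, we instead use $K=0$, $F=A$ and $X=X_0$ with every $\hat W$.

**Lemma 4.1.** In both cases $\|K\|\le\kappa^2$, $\|X^{-1/2}FX^{1/2}\|\le\rho$ and $\|F^j\|\le\kappa\rho^j$.

*Proof.* In the first case $F=X(X+\hat W)^{-1}A$, so
$$FXF^\top\preceq\rho^2X(X+\hat W)^{-1}X\preceq\rho^2X.$$
In the stable case $FXF^\top\preceq\rho^2X$ by definition. The claims follow from the bounds on $X$ and $A$. ∎

We fix the following parameters, without trying to optimize the exponents:
$$R=\kappa^4,\qquad\varepsilon=\kappa^{-17},\qquad\Lambda=\kappa^{22}.$$

### 4.2 Algorithm and analysis

> **Algorithm 2: Uncoupled control, as run by agent $i$**
>
> Start with a model, an empty list of constraints, and an instance of Algorithm 1. Quantities with nonpositive time index are zero. In round $t$:
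>
> 1. Define $\lambda_t(o)=Kx_t+(\hat W+\varepsilon I)^{-1}o$. Let $\psi_t(o)$ stack the vectors $\rho^{j/2}(x_{t-j},\lambda_{t-j})$ for $0\le j\le h$, with $\lambda_t(o)$ in place of $\lambda_t$.
> 2. Obtain $o_t$ from Algorithm 1, set $\lambda_t=\lambda_t(o_t)$, and **play $u^i_t=-B_i^\top\lambda_t$.**
> 3. Observe $\gamma_t$ and $x_{t+1}$. Set
> $$g_t=\gamma_t+K^\top\hat W\lambda_t,\qquad \hat w_t=x_{t+1}-Ax_t+\hat W\lambda_t .$$
> 4. If $\tau=t-h\ge1$, compute
> $$p_{\tau+1}=\sum_{j=0}^{h-1}(F^\top)^jg_{\tau+1+j},\qquad e_\tau=\lambda_\tau-p_{\tau+1}+\mu_\tau o_\tau ,$$
> where $\mu_\tau\ge0$ is the least value that makes $e_\tau$ admissible for $o_\tau$. Pass $e_\tau$ to Algorithm 1.
> 5. If $\|\hat w_t\|>\kappa(1+\|\lambda_t\|/\Lambda)$, raise an *alarm*. Append to the list the constraint $\|x_{t+1}-Ax_t+W'\lambda_t\|\le1$ on a variable $W'$. Delete the oldest constraints, as few as possible, so that some certified pair $(W',X')$ satisfies the rest. Make this pair the model.

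All choices follow fixed deterministic rules, and $B_i$ appears only in the control that is played. Hence all agents compute the same prices. Each round uses linear algebra, root finding and convex programs of polynomial size, which we treat as exact. Since $n=2d(h+1)$, Theorem 3.3 holds with $\mathcal E=\kappa^{O(1)}\log^3T$.

**Theorem 4.2.** Suppose Assumption 2.1 holds and all agents run Algorithm 2. There is $\Gamma=\kappa^{O(d\log\kappa)}$ such that the following hold on every interval $\mathcal I=[t_0,t_1]\subseteq[1,T]$ on which $S_t$ equals a fixed capable set.

(a) For $t_0\le t\le t_1+1$, we have $\|x_t\|\le\Gamma(1+\bar\rho^{\,t-t_0}\|x_{t_0}\|)$.

(b) The regret satisfies
$$\mathcal R_{\mathcal I}\le\kappa^{O(1)}\Big(\sqrt{|\mathcal I|\log^3T}+\log^3T\Big)+\Gamma(1+\|x_{t_0}\|^2).$$

(c) If Assumption 2.3 also holds, then
$$\mathcal R_{\mathcal I}\le\kappa^{O(1)}\log^3T+\Gamma(1+\|x_{t_0}\|^2).$$

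If the system is stable, one can take $\Gamma=\kappa^{O(1)}$.

Write $B=B_S$ and $W=W_S$ for the working set $S$. Cut $\mathcal I$ into *epochs* after each alarm, so that the model is constant within an epoch. With $v_t=(\hat W+\varepsilon I)^{-1}o_t$, the definitions give
$$\lambda_t=Kx_t+v_t,\quad \|v_t\|\le\kappa^{21},\quad\|\hat Wv_t\|\le R,\quad x_{t+1}=Fx_t-\hat Wv_t+\hat w_t.\tag{2}$$
The next lemma, proved in Appendix A.2, gives part (a).

**Lemma 4.3.** There are at most $1+23d\log_2\kappa$ epochs. For $t$ in an epoch that starts at $a$,
$$\|x_t\|\le\kappa\bar\rho^{\,t-a}\|x_a\|+4\kappa^6.\tag{3}$$
Moreover, part (a) holds with a constant $\Gamma_0=\kappa^{O(d\log\kappa)}$, and with $\Gamma_0=\kappa^{O(1)}$ in the stable case.

*Proof of Theorem 4.2(b) and (c).* Fix a comparator with trajectory $(x^*_t,u^*_t)$. Let $\delta_t=x_t-x_t^*$ and $\mathrm{reg}_t=c_t(x_t,u_t)-c_t(x_t^*,u_t^*)$. By convexity and (2), every round of $\mathcal I$ satisfies
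$$\mathrm{reg}_t\le\|\gamma_t\|\|\delta_t\|+\tfrac\kappa2\|\lambda_t\|^2\le\kappa^{O(1)}(1+\|x_t\|^2).\tag{4}$$

**Transients.** Fix an epoch $[a,b]$. Let $\zeta_t=\kappa\bar\rho^{\,t-a}\|x_a\|$, and let $a'$ be the first $t\ge a$ with $\zeta_t\le1$. By (3) and (4), each round of the epoch before $a'$ contributes at most $\kappa^{O(1)}\zeta_t^2$. These contributions sum to at most $\kappa^{O(1)}\|x_a\|^2$.

On $[a',b]$ we have $\|x_t\|\le\kappa^7$. Let $J=[a'+h,b-h]$. The at most $2h$ rounds of $[a',b]\setminus J$ contribute at most $\kappa^{O(1)}\log T$. It remains to treat $J$, which we may assume is nonempty.

**Bounds on $J$.** On $[a',b]$, equation (2) and the identity $\hat WK=A-F$ give
$$\|\lambda_t\|\le2\kappa^{21},\qquad\|\hat W\lambda_t\|\le2\kappa^8+\kappa^4,\qquad\|g_t\|\le3\kappa^{10}.$$
Let $t\in J$. The vectors $p_t$ and $p_{t+1}$ are computed with the epoch's model and have norm at most $3\kappa^{12}$. There is no alarm at $t$. Therefore
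$$\|p_{t+1}-Kx_t\|\le\kappa^{13},\qquad\|\hat w_t\|\le2\kappa.\tag{5}$$
The error $e_t$ is either $\lambda_t-p_{t+1}$ or its projection onto $o_t^\perp$, so $\|e_t\|\le\Lambda$. Also $\|\psi_t\|^2\le\kappa(\kappa^{14}+4\kappa^{42})\le\Lambda^2$. Thus all rounds of $J$ are tame.

**Regret decomposition.** Define
$$\Delta_t=F\delta_t-\delta_{t+1},\qquad D_t=\delta_t^\top Q\delta_t+\|u_t-u_t^*\|^2,$$
with $Q=0$ for part (b). Convexity gives
$$\mathrm{reg}_t\le\langle\gamma_t,\delta_t\rangle+\langle u_t,u_t-u^*_t\rangle-\tfrac12D_t .$$
We have $u_t=-B^\top\lambda_t$ and $B(u_t-u_t^*)=\delta_{t+1}-A\delta_t$. So the two inner products sum to $\langle g_t,\delta_t\rangle+\langle\lambda_t,\Delta_t\rangle$. Now substitute
$$g_t=p_t-F^\top p_{t+1}+(F^\top)^hg_{t+h},\qquad \lambda_t-p_{t+1}=e_t-\mu_to_t .$$
With all sums taken over $t\in J$, this yields
$$
\begin{aligned}
\sum\mathrm{reg}_t\le{}&\underbrace{\sum\big(\langle p_t,\delta_t\rangle-\langle p_{t+1},\delta_{t+1}\rangle+\langle g_{t+h},F^h\delta_t\rangle\big)}_{\text{boundary and truncation}}\\
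&+\underbrace{\sum-\mu_t\langle o_t,\Delta_t\rangle}_{\text{clipping}}+\underbrace{\sum\langle e_t,\Delta_t\rangle}_{\text{forecast error}}-\underbrace{\tfrac12\sum D_t}_{\text{curvature}} .
\end{aligned}\tag{6}
$$
The first term is at most $\kappa^{O(1)}$, by telescoping and $\|F^h\|\le\kappa/T$.

**The clipping term is nonpositive.** Suppose $\mu_t>0$. Then $\|o_t\|=R$ and $\langle\lambda_t-p_{t+1},o_t\rangle<0$. Since $o_t=(\hat W+\varepsilon I)v_t$, inequality (5) gives
$$\varepsilon\|v_t\|^2\le\langle v_t,o_t\rangle<\langle p_{t+1}-Kx_t,o_t\rangle\le\kappa^{17}=1/\varepsilon .$$
Hence $\|\varepsilon v_t\|\le1$. By (2),
$$\Delta_t=o_t-\varepsilon v_t-\hat w_t-(Fx_t^*-x^*_{t+1}).$$
It follows that $\|\Delta_t-o_t\|\le1+2\kappa+\kappa^3+\kappa^2\le R$, and so $\langle o_t,\Delta_t\rangle\ge0$.

**The forecast error.** We show that $\Delta_t$ is almost a fixed linear function of $\psi_t$. Because $\Phi_0=I$, the disturbance $w_t$ cancels from $\delta_{t+1}$. Thus
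$$\Delta_t=(F-A)x_t+W\lambda_t+\sum_{j=1}^{t-t_0}(\Phi_j-F\Phi_{j-1})w_{t-j},$$
where $\|\Phi_j-F\Phi_{j-1}\|\le2\kappa^2\rho^j$. The terms with $j>h$ have total norm at most $2\kappa^3/T$. For $1\le j\le h$, round $t-j$ lies in $\mathcal I$, so we may substitute
$$w_{t-j}=x_{t-j+1}-Ax_{t-j}+W\lambda_{t-j}.$$
The resulting coefficients of $x_{t-j}$ and $\lambda_{t-j}$ do not depend on $t$ and have norm at most $3\kappa^3\rho^j$. Hence there is a single matrix $\Theta^*$ with $\|\Theta^*\|_F^2\le18d\kappa^7\le\kappa^{10}$ and
$$\|\Delta_t-\Theta^*\psi_t\|\le2\kappa^3/T\qquad\text{for all }t\in J.$$
For $0<\eta\le\kappa^{-5}$, apply Theorem 3.3 to $\eta\Theta^*$ and divide by $2\eta$. Together with (6), this gives
$$\sum_{t\in J}\mathrm{reg}_t\le\frac{\mathcal E}{2\eta}+\eta\sum_{t\in J}\|\Delta_t\|^2-\frac12\sum_{t\in J}D_t+\kappa^{O(1)}.\tag{7}$$

**Choice of $\eta$.** For part (b), use $\|\Delta_t\|\le\kappa^{O(1)}$ and take
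$$\eta=\kappa^{-5}\min\Big\{1,\sqrt{\log^3T/|\mathcal I|}\Big\}.$$
Then (7) is at most $\kappa^{O(1)}\big(\sqrt{|\mathcal I|\log^3T}+\log^3T\big)$.

For part (c), let $\bar\delta_t=\delta_t$ on $J$ and $\bar\delta_t=0$ elsewhere. Parseval's identity and Assumption 2.3 give
$$\kappa^{-4}\sum_{t\in J}\|\delta_t\|^2\le\sum_{t\in\mathbb Z}\big(\|\bar\delta_{t+1}-A\bar\delta_t\|^2+\bar\delta_t^\top Q\bar\delta_t\big)\le\kappa\sum_{t\in J}D_t+\kappa^{O(1)}.$$
The last step uses $\|B\|^2\le\kappa$ and bounds the two endpoint terms directly. Consequently
$$\sum_{t\in J}\|\Delta_t\|^2\le\kappa^8\sum_{t\in J}D_t+\kappa^{O(1)}.$$
With $\eta=\kappa^{-8}/2$, the right side of (7) is at most $\kappa^{O(1)}\log^3T$.

Finally, sum over the at most $\kappa^{O(1)}$ epochs, use $\|x_a\|\le\Gamma_0(1+\|x_{t_0}\|)$, and take $\Gamma=\kappa^{O(1)}\Gamma_0^2$. ∎

### 4.3 Applications to partial observation and saturation

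For stable systems, the method extends beyond full observation and quadratic control costs. Consider a fixed team with $x_1=0$ and $B=[B_1,\dots,B_k]$. All agents know a matrix $C$ with at most $d$ rows and $\|C\|\le\kappa$. They observe $y_t=Cx_t+\xi_t$, where $\|w_t\|,\|\xi_t\|\le1$.

The cost is $q_t(y_t)+\sum_ir_i(u^i_t)$. Here $q_t$ is convex and $\kappa$-Lipschitz, and a common subgradient $\gamma_t\in\partial q_t(y_t)$ is revealed after each round. Only agent $i$ knows $B_i$ and $r_i$.

Let $y^{\rm nat}_t$ be the output under zero control. The comparators are the disturbance-response controllers of Simchowitz et al. (2020):
$$u_t^*=\sum_{j\ge0}M_jy^{\rm nat}_{t-j},\qquad\|BM_j\|\le\kappa\rho^j.$$

**Theorem 4.4.** In this setting, deterministic uncoupled agents can achieve the following regret over $T$ rounds.

(a) If $r_i(u)=\frac12\|u\|^2$ and $\|BB^\top\|\le\kappa$, the regret is at most $\kappa^{O(1)}\log^3T$.

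(b) Suppose each control is a scalar in $[-1,1]$, each $r_i$ is continuous and convex, and $\sum_i\|B_i\|\le\kappa$. Then the regret against comparators whose controls stay in $[-1,1]$ is at most $\kappa^{O(1)}\sqrt T\log T$.

The proof is in Appendix B. We do not claim that the algorithm for part (b) is efficient.

## 5 Robustness and its Limits

### 5.1 Robustness to system failures

Theorem 4.2 does not require failures to be announced or detected. It applies even when a failure makes the previous feedback gain destabilizing. A faulty actuator that injects arbitrary bounded inputs is covered too: remove it from $S_t$ and count its input as part of $w_t$.

**Corollary 5.1.** Suppose Assumptions 2.1 and 2.3 hold and $x_1=0$. Let $[1,T]$ be divided into $m$ unknown intervals, each with a fixed capable working set. Suppose that either the system is stable, or every interval has length at least $2\kappa\ln(2\Gamma)=O(d\kappa\log^2\kappa)$. Then the regrets on these intervals sum to at most
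$$m\,\kappa^{O(1)}\big(\log^3T+\Gamma^3\big).$$

*Proof.* Under the length condition, Theorem 4.2(a) gives $\|x_{t_1+1}\|\le\Gamma+\frac12\|x_{t_0}\|$. So every interval starts with $\|x_{t_0}\|\le2\Gamma$. In the stable case, $\|\lambda_t\|\le\kappa^{21}$ implies $\|x_t\|\le2\kappa^{24}$ at all times. In both cases, sum the bounds of Theorem 4.2(c). ∎

### 5.2 Necessity of curvature and of a common observation

Both statements below are proved in Appendix C.

**Proposition 5.2.** Without Assumption 2.3, there is a scalar problem on which every controller has expected regret $\Omega(\sqrt T)$, even if it is centralized and knows the system.

**Proposition 5.3.** There is a known stable system with quadratic costs and two agents with private observations that has the following property. If controls are not shared, every pair of strategies has expected regret $\Omega(T)$ against the policy in which each agent plays its own zero-control output. If controls are shared, that policy can be implemented exactly.

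## 6 Discussion and Conclusions

**Conclusions.** Agents with a common view of the state and quadratic control costs can achieve polylogarithmic multi-agent regret without being told anything about one another beyond the bound $\kappa$. It is enough that their costate forecast has errors nearly orthogonal to recent states and prices. A model of the team is needed only for stability, and constant accuracy suffices. For this class of problems, this answers the questions of Ghai et al. (2022) on information and robustness.

**Future directions.** Our polynomials in $\kappa$ have high degree, and we prove no lower bound on the transient factor $\Gamma$. We have not treated unstable systems with partial observation. It also remains to find efficient algorithms for general private convex control costs, and to handle costs that couple the controls of different agents.

## A Deferred Technical Material

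### A.1 Stabilizable teams are capable

**Lemma A.1.** Let $B=B_S$ and $F_0=A-BK_0$. Suppose that, for some $\kappa_0\ge2$, we have $\|B\|,\|K_0\|\le\kappa_0$ and $\|F_0^j\|\le\kappa_0(1-1/\kappa_0)^j$ for all $j$. Then $S$ is capable whenever $\kappa\ge6\kappa_0^9$.

*Proof.* Let $\beta=\kappa_0^3$ and $Y=\sum_{j\ge0}F_0^j(F_0^j)^\top$. Then $I\preceq Y\preceq\beta I$ and $F_0YF_0^\top=Y-I\preceq(1-1/\beta)Y$. By Young's inequality,
$$
\begin{aligned}
AYA^\top&\preceq\Big(1+\frac1{2\beta}\Big)F_0YF_0^\top+(1+2\beta)BK_0YK_0^\top B^\top\\
&\preceq\Big(1-\frac1{2\beta}\Big)\big(Y+6\beta^3W_S\big).
\end{aligned}
$$
Take $X=Y/(6\beta^3)$, and note that $\rho^2\ge1-2/\kappa\ge1-1/(2\beta)$. ∎

### A.2 Proof of Lemma 4.3

**Number of alarms.** The true $W$ belongs to a certified pair and satisfies every constraint recorded during $\mathcal I$. These constraints are the newest ones, so none of them is deleted during $\mathcal I$.

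Let $s_1<\dots<s_N$ be the alarms in $\mathcal I$, and set
$$z_l=\frac{\lambda_{s_l}}{1+\|\lambda_{s_l}\|/\Lambda}.$$
Let $Z_l$ consist of $z_1,\dots,z_l$ and the $d$ coordinate vectors scaled by $1/\kappa$. Let $V_l$ be the largest absolute determinant of $d$ vectors from $Z_l$. Then $V_0=\kappa^{-d}$ and $V_N\le\Lambda^d$.

Let $E=\hat W-W$ for the model in use during round $s_l$. We have $\|E\|\le\kappa$, and both $\hat W$ and $W$ satisfy the constraints from $s_1,\dots,s_{l-1}$. Hence $\|Ez\|\le2$ for all $z\in Z_{l-1}$. On the other hand, $\hat w_{s_l}=w_{s_l}+E\lambda_{s_l}$, so the alarm implies $\|Ez_l\|>\kappa-1\ge4d$.

Expand $z_l$ in a basis that attains $V_{l-1}$. Some coefficient must exceed $2$ in absolute value. Exchanging the corresponding basis vector for $z_l$ shows that $V_l>2V_{l-1}$. Therefore $N\le d\log_2(\kappa\Lambda)=23d\log_2\kappa$.

**Within an epoch.** In a round without an alarm, (2) gives $\|\hat w_t\|\le\kappa+1+\kappa^{-19}\|x_t\|$. The norm $|x|=\|X^{-1/2}x\|$ is within a factor $\sqrt\kappa$ of $\|x\|$. By (2) and Lemma 4.1,
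$$|x_{t+1}|\le(\rho+\kappa^{-18})|x_t|+\sqrt\kappa\,(\kappa^4+\kappa+1)\le\bar\rho\,|x_t|+2\kappa^{9/2}.$$
Iterating and converting back to the Euclidean norm gives (3).

**Across epochs.** In every round of $\mathcal I$, equations (1) and (2) give
$$\|x_{t+1}\|\le(\kappa+\kappa^3)\|x_t\|+2\kappa^{22}.$$
Combine this with (3). If $t$ lies in an epoch starting at $a$, or is the first round after that epoch, then
$$\|x_t\|\le\kappa^5\bar\rho^{\,t-a}\|x_a\|+\kappa^{23}.$$
Induction over the at most $N+1$ epochs yields
$$\|x_t\|\le\kappa^{5(N+1)}\bar\rho^{\,t-t_0}\|x_{t_0}\|+(N+1)\kappa^{5N+23}.$$
In the stable case $K=0$, so $\|\lambda_t\|\le\kappa^{21}$. Unrolling (1) then gives $\|x_t\|\le\kappa\rho^{t-t_0}\|x_{t_0}\|+2\kappa^{24}$. ∎

## B Proof of Theorem 4.4

No model is needed. The price is the forecast itself, $\lambda_t=o_t$, with $R=\kappa^4$. Set $\gamma_t=0$ for $t>T$, and define
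$$p_{t+1}=\sum_{j=0}^{h-1}(A^\top)^jC^\top\gamma_{t+1+j},\qquad e_t=\lambda_t-p_{t+1},\qquad\Delta_t=B(u_t^*-u_t).$$
Since $\|p_{t+1}\|\le R$, the error $e_t$ is always admissible. In both parts below, $Bu_t$, $y_t$ and $\Delta_t$ have norm at most $\kappa^{O(1)}$.

We have $y_t-y_t^*=-\sum_{l\ge1}CA^{l-1}\Delta_{t-l}$. Using convexity, exchanging the sums and truncating at lag $h$, we get
$$\sum_t\big(q_t(y_t)-q_t(y_t^*)\big)\le-\sum_t\langle p_{t+1},\Delta_t\rangle+\kappa^{O(1)}.\tag{8}$$
Next substitute $y^{\rm nat}_t=y_t-\sum_{l\ge1}CA^{l-1}Bu_{t-l}$ into the comparator. This gives
$$\Delta_t=\sum_{j\ge0}\big(BM_j\,y_{t-j}+H_j\,Bu_{t-j}\big),\tag{9}$$
where $H_0=-I$ and $H_j=-\sum_{l=1}^jBM_{j-l}CA^{l-1}$ for $j\ge1$. Both $BM_j$ and $H_j$ have norm at most $\kappa^{O(1)}\rho^{3j/4}$. So truncating (9) at $j=h$ changes it by at most $\kappa^{O(1)}/T$.

The last $h$ rounds contribute at most $\kappa^{O(1)}\log T$ to $\sum_t\langle e_t,\Delta_t\rangle$. We apply the forecasting bounds to the remaining rounds.

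**Part (a).** Agents play $u^i_t=-B_i^\top\lambda_t$ and run Algorithm 1 with features $\rho^{j/2}(y_{t-j},\lambda_{t-j})$ for $0\le j\le h$. All rounds are tame for a suitable $\Lambda=\kappa^{O(1)}$. The difference in control costs is exactly $\langle\lambda_t,\Delta_t\rangle-\frac12\|u_t-u_t^*\|^2$. With (8), the regret is at most
$$\sum_t\langle e_t,\Delta_t\rangle-\frac1{2\kappa}\sum_t\|\Delta_t\|^2+\kappa^{O(1)}.$$
Since $Bu_t=-BB^\top\lambda_t$, the truncation of (9) equals $\Theta^*\psi_t$ for a fixed $\Theta^*$ with $\|\Theta^*\|_F\le\kappa^{O(1)}$. Apply Theorem 3.3 to $\eta\Theta^*$, as in (7), with $\eta=1/(2\kappa+\|\Theta^*\|_F)$. This gives regret at most $\kappa^{O(1)}\log^3T$.

**Part (b).** The aggregate response is now nonlinear in the price. We express it in a finite dictionary that does not depend on the team.

*Responses.* We may assume $B_i\ne0$, since an agent with $B_i=0$ simply minimizes $r_i$. Fix a $1/T$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3T)^d$. Let $\omega_i\in\mathcal N$ be nearest to $B_i/\|B_i\|$.

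For $\theta\in T^{-1}\mathbb Z$, let $\phi_i(\theta)$ be the least minimizer of $r_i(u)+\|B_i\|\theta u$ on $[-1,1]$. This is nonincreasing in $\theta$. Extend it to $\mathbb R$ by linear interpolation. Agent $i$ plays $u^i_t=\phi_i(\omega_i^\top\lambda_t)$.

The values of $\phi_i$ at the two neighboring grid points minimize $r_i(u)+\langle B_i,\lambda_t\rangle u$ up to an error $2\|B_i\|(R+1)/T$. By convexity, so does $u^i_t$. Summing over agents and rounds and using (8), the regret is at most
$$\sum_t\langle e_t,\Delta_t\rangle+\kappa^{O(1)}.$$

*Dictionary.* On the ball of radius $R$, each response is a linear combination of the constant $1$ and the ramps
$$\lambda\mapsto\min\{1,\,T(\omega^\top\lambda-\theta)_+\},\qquad\omega\in\mathcal N,\quad\theta\in T^{-1}\mathbb Z,\quad|\theta|\le R+1 .$$
By monotonicity, the absolute values of the coefficients sum to at most $3$.

A *test* is a signed coordinate vector of $\mathbb R^d$ multiplied by a scalar signal with a fixed lag $j\in\{0,\dots,h\}$. The signal is either one of these dictionary functions evaluated at $\lambda_{t-j}$, or one coordinate of $y_{t-j}/\kappa^5$. It is zero when $t\le j$. Tests have norm at most $1$, and their number $L$ satisfies $\log L=O(d\log(\kappa T))$.

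Since $\sum_i\|B_i\|\le\kappa$, the truncation of (9) is a fixed nonnegative combination of tests with total weight at most $\kappa^{O(1)}$.

*Forecasts.* Run $h+1$ interleaved copies of exponential weights over the tests, where a test gains its inner product with $e_t$. For gains in $[-2R,2R]$, exponential weights has regret $O(R\sqrt{T'\log L})$ over $T'$ rounds (Cesa-Bianchi & Lugosi, 2006).

The weighted average of the tests is a continuous function of the current price. Choose $\lambda_t$ by applying Lemma 3.1 to this function. The weighted average gain is then nonpositive in every round. Summing over the copies, every test has total gain $O(R\sqrt{hT\log L})$. Therefore $\sum_t\langle e_t,\Delta_t\rangle\le\kappa^{O(1)}\sqrt T\log T$. ∎

## C Lower Bounds

In both proofs we condition on the controllers' random seeds, so their strategies may be taken to be deterministic.

### C.1 Proof of Proposition 5.2

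Take $A=B=1$, $x_1=0$, $w_t=1$ and $q_t(x)=\sigma_tx+(x-2)_+$, where the $\sigma_t$ are independent uniform signs. Every controller has $\mathbb E[\sigma_tx_t]=0$. Since $\frac12u^2\ge-u-\frac12$ and $u_t=x_{t+1}-x_t-1$,
$$(x_T-2)_++\sum_{t<T}\tfrac12u_t^2\ge(x_T-2)+\frac{T-1}2-x_T=\frac{T-5}2 .$$
So its expected cost is at least $T/2-O(1)$.

The policies $u=-x$ and $u=-x/2$ keep $|u_t|\le1$ and $x_t\le2$. Their states converge geometrically to $1$ and $2$ respectively. With $\Sigma=\sum_t\sigma_t$, the better of the two costs at most $T/2+\min\{\Sigma,2\Sigma\}+O(1)$. Finally,
$$\mathbb E\min\{\Sigma,2\Sigma\}=-\tfrac12\mathbb E|\Sigma|=-\Omega(\sqrt T).\qquad∎$$

### C.2 Proof of Proposition 5.3

Let $\alpha_t$ be uniform on $\{\pm\frac16\}$ and $\beta_t$ be uniform on $[-\frac12,\frac12]$, all independent. Starting from zero, the five state coordinates evolve as
$$x_{t+1}=\big(\alpha_{t+1},\ \ \beta_t+u^1_t,\ \ \beta_t,\ \ u^1_t-2x_t(1),\ \ u^2_t-2x_t(3)\big).$$
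The state matrix is nilpotent, and the disturbances have norm at most $1$. Agent $i$ observes $x_t(i)$. The state cost is $\frac12x_t(4)^2+\frac12x_t(5)^2$, and its gradient is revealed to both agents after they act.

The comparator plays $u^1_t=x_t(1)$ and $u_t^2=x_t(3)$, which are the two zero-control outputs. With shared controls, agent 2 computes the latter as $x_t(2)-u^1_{t-1}$. Since $\frac12u^2+\frac12(u-2s)^2=(u-s)^2+s^2$, the regret of any pair of strategies is at least
$$\sum_{t=2}^{T-2}\big[(u^1_t-\alpha_t)^2+(u^2_{t+1}-\beta_t)^2\big]-1 .$$

Fix $t$ and condition on all disturbances except $\alpha_t$ and $\beta_t$. Agent 1 plays one of two values $u_\pm$, according to the sign of $\alpha_t$. Agent 2's next control depends on $(\alpha_t,\beta_t)$ only through $\beta_t+u^1_t$.

If one of $u_\pm$ is farther than $\frac1{12}$ from its target, the first square has mean at least $\frac1{288}$.

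Otherwise $u_+-u_-\in[\frac16,\frac12]$. Then, with probability at least $\frac12$, agent 2's observation is consistent with both signs of $\alpha_t$. Given such an observation, $\beta_t$ takes two equally likely values at distance at least $\frac16$. So the second square has mean at least $\frac1{288}$.

The expected regret is therefore at least $(T-3)/288-1$. ∎
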